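\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SPD}{\mathbb{S}^n_{++}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Bonnet--Myers Theorem in Negative Curvature for\\ Lifted Constraint Sets in Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

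\begin{document}
\maketitle

\begin{abstract}
Tangential methods for constrained Riemannian optimization lift the feasible set to the tangent space at the current iterate, and their analysis assumes that the lift is convex. We ask which sets have this property under the exponential map. We show that in negative curvature the property forces a diameter bound. On a Hadamard manifold of curvature at most $-1$, such a set lies in a geodesic, is a complete totally geodesic submanifold, or has diameter at most $48$. This holds in every dimension and needs no lower curvature bound. In hyperbolic space we find the optimal constant, $D_*\approx 7.21$, and show that only balls attain it. If the lifts are truncated at radius $r$, a diameter bound there exists exactly when $r>r_c\approx 4.53$, and we determine it for every such $r$. A splitting theorem with the same constant $D_*$ holds for all irreducible symmetric spaces of noncompact type. For positive definite matrices, it says that a full-dimensional feasible set with convex lifts either constrains only the determinant or has all relative condition numbers at most $e^{2D_*}$.
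\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the constrained problem
\begin{align}\label{eq:problem}
\min_{x\in\Theta\subseteq\M} f(x),
\end{align}
where $\Theta$ is a closed, geodesically convex subset of a Hadamard manifold $\M$, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. The main examples in applications are the hyperbolic space $\HH^n$ of curvature $-1$ and the space $\SPD$ of positive definite matrices with the affine-invariant metric.

\textbf{Motivation: convex subproblems.} The tangential Block Majorization-Minimization method (tBMM) of \citet{li2024} minimizes a convex surrogate over the \emph{lifted constraint set}, the preimage of $\Theta$ in the tangent space at the current iterate. Their Assumption (A2)(iii) makes two requests: $\Theta$ should be geodesically convex, and its lift at every feasible point should be convex. In Euclidean space the two requests coincide. Hadamard manifolds look like the next most favorable setting, since $\Exp_x$ is a global diffeomorphism and the whole of $\Theta$ can be lifted at once. This leads to our question. \textit{Which constraint sets on a Hadamard manifold have a convex lift at each of their points?}

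The answer is that, apart from trivial cases, only small ones do. The following corollary of our results makes this precise (see Appendix \ref{app:intro} for the proof). The constant $D_*\approx7.21$ is defined exactly in \eqref{eq:R}, and $\cond$ denotes the ratio of the largest to the smallest eigenvalue.

\begin{corollary}[Sets with convex lifts]\label{cor:intro}
Let $\Theta\subseteq\M$ be nonempty and closed, and suppose that $\Exp_x^{-1}(\Theta)$ is convex for every $x\in\Theta$.
\begin{description}
\item[(i)] If $\M$ has curvature at most $-1$, then $\Theta$ lies in a geodesic, or $\Theta$ is a complete totally geodesic submanifold (possibly $\M$), or $\diam\Theta\le48$.
\item[(ii)] If $\M=\HH^n$ with $n\ge2$, then $48$ can be replaced by $D_*$, and by no smaller number.
\item[(iii)] If $\M=\SPD$ with $n\ge2$ and $\Theta$ has nonempty interior, then either $\Theta=\{\Sigma:\det\Sigma\in I\}$ for an interval $I$, or $\cond(\Sigma^{-1}\Sigma')\le e^{2D_*}$ for all $\Sigma,\Sigma'\in\Theta$. The constant is attained for $n=2$.
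\end{description}
\end{corollary}

\textbf{General mechanism.} The Bonnet--Myers theorem obtains a diameter bound from positive curvature. Here the bound comes from negative curvature, for the following reason. A straight segment in $T_x\M$ is mapped by $\Exp_x$ to a curve that bulges away from $x$. A set with convex lifts must contain these bulges, and their points then serve as new base points. In a small set this process can stop. In a set containing a long geodesic segment, it first thickens the segment to a large ball and then enlarges the ball without limit.

\subsection{Related Works}

\citet{li2024} verify convexity of the lifts for Euclidean constraints and for unconstrained problems, and they illustrate it with a spherical triangle. The closest work to ours is by \citet{scieur2026}, who call a set \emph{Riemannian strongly convex} if its lift at each of its points is strongly convex. They prove linear convergence of the Frank--Wolfe method over such sets. Using a pullback estimate of \citet{cb2022}, they also show that balls of sufficiently small radius are examples. That is a sufficient condition for balls. We prove that smallness is necessary for sets of every shape, and we find the exact threshold for convexity of the lifts in $\HH^n$. We know of no earlier necessary condition of this kind.

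Related hypotheses appear elsewhere. \citet{xu2026} develop gradient projection for sets that are locally the retractions of convex tangent sets. \citet{huang2022} assume convexity of pullbacks of functions to obtain rates for proximal gradient methods. In the language of optimal transport \citep{mtw2005}, our sets are those that are $c$-convex with respect to themselves for the cost $c=d^2/2$.

Several rigidity theorems constrain the \emph{manifold} when a convexity property is required of all configurations. \citet{kristaly2016} obtain flatness in this way, and \citet{zou2026} obtains constant curvature. We fix the manifold and constrain a single \emph{set}. In this respect our splitting theorem is closer to the work of \citet{kleiner2006} on convex sets invariant under a large group of isometries, although we assume no invariance.

\subsection{Our Contributions}

\begin{description}
\item[(1)] (Sharp bounds) In $\HH^n$ we find the largest diameter of a proper full-dimensional set with convex lifts, for every truncation radius. When this diameter is finite, we identify the extremal sets. See Theorem \ref{thm:hyp}.
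\item[(2)] (Variable curvature) We prove a universal diameter bound from an upper curvature bound alone. We also show that the hyperbolic constant fails in this generality. See Theorem \ref{thm:var} and Proposition \ref{prop:nocomp}.
\item[(3)] (Higher rank) We prove a dichotomy for symmetric spaces, where many sectional curvatures vanish. Its constant does not depend on the dimension or the rank. See Theorem \ref{thm:sym}.
\end{description}
None of these results assumes any regularity of the boundary. Section \ref{sec:app} gives consequences for the hypotheses of the algorithms mentioned above.

\subsection{Preliminaries and Notations}

Throughout, $\M$ is a Hadamard manifold of dimension at least two. We write $T_x$ for its tangent space at $x$, $\Log_x=\Exp_x^{-1}$, $[x,y]$ for the geodesic segment from $x$ to $y$, and $\angle_x(y,z)$ for the angle between $\Log_xy$ and $\Log_xz$. The letter $\Theta$ denotes a nonempty, closed, geodesically convex set. Its relative interior is $\Theta^\circ$ and its relative boundary is $\partial\Theta=\Theta\setminus\Theta^\circ$. We call $\Theta$ a \emph{body} if it has nonempty interior in $\M$, and \emph{proper} if $\Theta\ne\M$. Appendix \ref{app:prelim} lists the classical facts that we use.

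\section{The Tangential Subproblem}\label{sec:sub}

Fix a \emph{lifting radius} $r\in(0,\infty]$. For $x\in\Theta$, the lifted constraint set is
\begin{align}\label{eq:lift}
T_x^*:=\{u\in T_x:\ \Exp_xu\in\Theta,\ \|u\|\le r\}.
\end{align}
This is the set of \citet{li2024} with the exponential map as retraction and $r=r_0/2$. Their $r_0$ is a lower bound on the injectivity radius, so on a Hadamard manifold every $r$ is allowed. For a single block, a step of tBMM for \eqref{eq:problem} is
\begin{align*}
V_j\in\argmin_{u\in T^*_{x_{j-1}}}G_j(u),\qquad x_j=\Exp_{x_{j-1}}(\alpha_jV_j),
\end{align*}
where $G_j$ is a convex surrogate and $\alpha_j\in(0,1]$. Convexity of $T_x^*$ makes this subproblem a convex program and gives the variational inequality used in the convergence proof.

\begin{definition}[Liftable sets]
The set $\Theta$ is \emph{$r$-liftable} if $T_x^*$ is convex for every $x\in\Theta$.
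\end{definition}

An $r$-liftable set is $r'$-liftable for all $r'<r$. Also, $\Theta$ is $r$-liftable if and only if
\begin{align}\label{eq:triples}
\Exp_x\big((1-\lambda)\Log_xy+\lambda\Log_xz\big)\in\Theta
\end{align}
for all $\lambda\in[0,1]$ and all $x,y,z\in\Theta$ with $d(x,y)<r$ and $d(x,z)<r$. Since $\Theta$ is closed, it suffices to check a dense set of such triples.

\section{Statement of Results}\label{sec:results}

\subsection{Critical Radii and Size Measures}

Define
\begin{align*}
N(u):=u\tanh u-2-u^2\sech^2u\quad(u>0),\qquad
\Phi(u):=\frac{N(u)}{2(u\tanh u-1)\cosh^2u}\quad(u\ge\tfrac32).
\end{align*}
By Lemma \ref{lem:scalar}, $N$ has exactly one zero $u_c$. Put $r_c:=2u_c$. For $r\in(r_c,\infty]$, define $R(r)>0$ and $D_*$ by
\begin{align}\label{eq:R}
\sech^2R(r):=\max_{u_c\le u\le r/2}\Phi(u),\qquad D_*:=2R(\infty).
\end{align}
The function $R$ is nonincreasing, tends to infinity as $r\downarrow r_c$, and is constant for $r\ge6$. Numerically $r_c\approx4.53$ and $D_*\approx7.21$, with the maximum of $\Phi$ near $u=2.63$. The proofs do not use these approximations.

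In a symmetric space $X$, the curvature felt along a geodesic depends on its direction. With $\mathcal R$ the curvature tensor, we therefore set
\begin{align*}
\|v\|_{\mathcal R}:=\|\mathcal R(\cdot,v)v\|_{\mathrm{op}}^{1/2},\qquad d_{\mathcal R}(x,y):=\|\Log_xy\|_{\mathcal R}.
\end{align*}
Thus $d_{\mathcal R}(x,y)$ is the length of $[x,y]$ in the unit for which the most negative curvature of a plane tangent to $[x,y]$ is $-1$. It is unchanged when the metric is rescaled, and it equals $d$ on $\HH^n$.

\subsection{Main Theorems}

\begin{theorem}[Hyperbolic space]\label{thm:hyp}
Let $\M=\HH^n$ with $n\ge2$.
\begin{description}
\item[(i)] If $r\le r_c$, then all closed balls and horoballs are $r$-liftable. If $r>r_c$, then all closed balls of radius at most $R(r)$ are $r$-liftable.
\item[(ii)] If $r>r_c$, then every proper $r$-liftable body satisfies
\begin{align*}
\diam\Theta\le2R(r),
\end{align*}
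with equality if and only if $\Theta$ is a ball of radius $R(r)$.
\item[(iii)] For every $r>0$, the boundary of an $r$-liftable body contains no geodesic segment of positive length.
\end{description}
\end{theorem}

The main work in (ii) is to exclude long thin sets without losing anything in the constant. We do this by sweeping from a long segment to a sphere through arcs of constant curvature, in the manner of the sliding arguments used with maximum principles.

In variable curvature, the second derivatives of $\Exp_x$ involve the covariant derivative of $\mathcal R$, which an upper curvature bound does not control. The next result is proved using only distances and angles.

\begin{theorem}[Variable curvature]\label{thm:var}
Suppose that $\M$ has sectional curvature at most $-1$ and that $r\ge24$. Then every $r$-liftable set lies in a geodesic, is a complete totally geodesic submanifold, or has diameter at most $48$.
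\end{theorem}

Sets of the first two kinds are always liftable, since their lifts are intervals or linear subspaces. For curvature at most $-b^2$, the lengths $24$ and $48$ are divided by $b$. One might expect constant curvature to be the extremal case, as it is for Bonnet--Myers. This is false.

\begin{prop}\label{prop:nocomp}
Some Hadamard surface of curvature at most $-1$ contains an $\infty$-liftable ball of diameter greater than $D_*$.
\end{prop}

In symmetric spaces the hyperbolic constant does remain valid, even in the presence of an arbitrary additional factor.

\begin{theorem}[Symmetric spaces]\label{thm:sym}
Let $\M=X\times Y$, where $X$ is an irreducible symmetric space of noncompact type and $Y$ is a Hadamard manifold of any dimension, possibly a point. Let $\Theta$ be an $r$-liftable body. Then at least one of the following holds.
\begin{description}
\item[(i)] $\Theta=X\times\Theta'$ for some $\Theta'\subseteq Y$.
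\item[(ii)] $d_{\mathcal R}(x_1,y_1)\le D_*$ for all $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $\Theta$ with $d(x,y)<r/4$.
\end{description}
\end{theorem}

For $r=\infty$, each irreducible symmetric factor of $\M$ is therefore either unconstrained or confined to a set of $d_{\mathcal R}$-diameter at most $D_*$. For $\M=X$, let $c_X>0$ be the minimum of $\|v\|_{\mathcal R}$ over unit vectors. Then for $r>4D_*/c_X$, every proper $r$-liftable body has diameter at most $D_*/c_X$. The results of this section are proved in Appendix \ref{app:main}.

\section{Applications}\label{sec:app}

\subsection{Example Manifolds}

\begin{example}[Hyperbolic constraints]
By Theorem \ref{thm:hyp}(iii), half-spaces and full-dimensional polytopes in $\HH^n$ violate Assumption (A2)(iii) of \citet{li2024} for the exponential map, whatever $r_0$ is. In particular, the hyperbolic analogue of their spherical triangle fails. All balls satisfy the assumption if $r_0\le2r_c$. For any larger $r_0$, all sufficiently large balls violate it.

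The choice of retraction matters. The map $u\mapsto\Exp_x(\operatorname{artanh}(\|u\|)\,u/\|u\|)$, defined for $\|u\|<1$, is the inverse of the Klein chart centered at $x$. It therefore lifts every geodesically convex set to a convex set. Such charts were used in optimization by \citet{mr2022}.
\end{example}

\begin{example}[Positive definite matrices]
For $n\ge2$, the sets $\{\Sigma\succeq\varepsilon I_n\}$, $\{\Sigma\preceq I_n\}$ and $\{\operatorname{tr}\Sigma\le1\}$ are geodesically convex bodies in $\SPD$. None of them is defined by the determinant alone, and each contains matrices of arbitrarily large condition number. By Corollary \ref{cor:intro}(iii), each has a nonconvex lift at some feasible point.
\end{example}

\subsection{Strongly Convex Sets and Retraction-Convex Functions}

The same obstruction applies to the hypotheses of \citet{scieur2026} and \citet{huang2022}. The proof of the following corollary is in Appendix \ref{app:app}.

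\begin{corollary}\label{cor:app}
\leavevmode
\begin{description}
\item[(i)] A compact Riemannian strongly convex set has diameter at most $48$ if the curvature is at most $-1$, and at most $D_*$ in $\HH^n$.
\item[(ii)] Let $f:\M\to\R$ be such that $f\circ\Exp_x$ is convex for every $x$. If the curvature is at most $-1$, then $f$ is constant, and convexity on $\{\|u\|\le24\}$ suffices for this. If $\M=\SPD$, then $f$ is a function of the determinant.
\end{description}
\end{corollary}

\section{Conclusion and Limitations}

In negative curvature, convexity of the lifted constraint sets is a restriction on size. We determined this restriction exactly in hyperbolic space, and showed that it persists in variable curvature and in higher rank.

Our results describe when a hypothesis holds. They do not say that tBMM fails to converge without it. They concern the exponential map, and the diameter bounds require a lifting radius that is large on the scale of the curvature, which is unavoidable by Theorem \ref{thm:hyp}(i). The constant in Theorem \ref{thm:var} is not optimized, and we show only that its best value lies in $(D_*,48]$. The constant $e^{2D_*}\approx1.8\times10^6$ for $\SPD$ is the best one valid for all $n$, but it might be improvable for a fixed $n\ge3$.

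\appendix

\section{Preliminaries on Riemannian Geometry}\label{app:prelim}

\begin{description}
\item[(F1)] (Convex sets; \citealp[Lemma 1.5 and Theorem 1.6]{cg1972}.) The set $\Theta$ is the closure of a connected, embedded, totally geodesic submanifold $\Theta^\circ$, and $\partial\Theta$ is closed. If $x\in\Theta^\circ$ and $z\in\Theta$, then $[x,z)\subseteq\Theta^\circ$. A geodesic that starts tangent to $\Theta^\circ$ stays in $\Theta^\circ$ until it meets $\partial\Theta$.

\item[(F2)] (Comparison; \citealp[Chapters II.1 and II.4]{bh1999}.) If $\M$ has curvature at most $-1$, then each angle of a geodesic triangle is at most the corresponding angle of the triangle in $\HH^2$ with the same side lengths.

\item[(F3)] (Tietze--Nakajima; see \citealp{valentine1964}.) A closed, connected, locally convex subset of a Euclidean space is convex.

\item[(F4)] (Symmetric spaces; \citealp[Chapters IV--VI]{helgason1978}; \citealp[Chapter VI]{knapp2002}.) Let $X$ be irreducible of noncompact type, let $\mathfrak p=T_oX$, and let $G_o$ be the identity component of the isotropy group at $o$. Every vector of $\mathfrak p$ lies in a maximal abelian subspace $\mathfrak a$. For each such subspace, $\Exp_o\mathfrak a$ is a flat and $\mathfrak p=\bigcup_{g\in G_o}g\mathfrak a$.

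The restricted roots form an irreducible, possibly nonreduced, root system spanning $\mathfrak a^*$. In particular, $2\langle\beta,\beta'\rangle/\|\beta\|^2$ is an integer for all roots $\beta,\beta'$, and root lengths differ by a factor of at most $2$. Any two roots are joined by a chain in which consecutive roots are not orthogonal.

There is an orthogonal decomposition $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$, with $\mathfrak p_{-\alpha}=\mathfrak p_\alpha$, such that $\mathcal R(w,v)v=-\alpha(v)^2w$ for $v\in\mathfrak a$ and $w\in\mathfrak p_\alpha$. Hence $\|v\|_{\mathcal R}=\max_\alpha|\alpha(v)|$ on $\mathfrak a$.

Finally, let $e_\alpha\in\mathfrak a$ be a unit normal to $\ker\alpha$, and let $0\ne w\in\mathfrak p_\alpha$. Then $\mathfrak a$ and $w$ generate a Lie algebra $\mathfrak{sl}_2(\R)\oplus\ker\alpha$ \citep[Proposition 6.52]{knapp2002}. So $\Exp_o(\mathfrak a+\R w)$ is a totally geodesic Riemannian product $H\times\ker\alpha$, where $H$ is a hyperbolic plane of curvature $-\|\alpha\|^2$ tangent to $e_\alpha$ and $w$.
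\end{description}

\section{Preliminary Lemmas}

For $\rho>0$ and $s\in[0,1]$, put
\begin{align*}
A(\rho):=2\Big(\coth\rho-\frac1\rho\Big),\qquad B(\rho):=\coth\rho-\frac{\rho}{\sinh^2\rho},\qquad
k(\rho,s):=A(\rho)\,s(1-s^2)+B(\rho)\,s^3.
\end{align*}

\begin{lemma}[Curvature of a lifted curve]\label{lem:curve}
Let $\Gamma$ be a smooth regular curve in $\HH^2$, let $y\in\Gamma$, and let $\rho=d(x,y)>0$. Let $s$ be the sine of the angle between $\Gamma$ and $[x,y]$ at $y$.
\begin{description}
\item[(i)] Suppose $s>0$, and let $\kappa$ be the geodesic curvature of $\Gamma$ at $y$, signed toward the side of $x$. Then the Euclidean curvature of $\Log_x\Gamma$ at $\Log_xy$, signed toward the side of the origin, has the sign of $\kappa-k(\rho,s)$.
\item[(ii)] If $\Gamma$ has constant curvature $\kappa>0$ and $x\in\Gamma$, then $\Gamma$ curves toward the side of $x$ at $y$, and $s=\kappa\tanh(\rho/2)$.
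\end{description}
\end{lemma}

\begin{proof}
(i) Near $y$, the curve is a graph $\rho=\rho(\phi)$ in polar coordinates about $x$. In a metric $d\rho^2+F(\rho)^2d\phi^2$, such a graph has
\begin{align*}
s=\frac{F}{(F^2+\dot\rho^2)^{1/2}},\qquad \kappa=\frac{F^2F'+2F'\dot\rho^2-F\ddot\rho}{(F^2+\dot\rho^2)^{3/2}}.
\end{align*}
For $F=\sinh$, substitution gives
\begin{align*}
\kappa-k(\rho,s)=\frac{F}{\rho}\cdot\frac{\rho^2+2\dot\rho^2-\rho\ddot\rho}{(F^2+\dot\rho^2)^{3/2}}.
\end{align*}
The expression $\rho^2+2\dot\rho^2-\rho\ddot\rho$ is the numerator of the curvature of the same graph for $F(\rho)=\rho$.

(ii) Place $y$ at the center of the Poincar\'e disc. Then $\Gamma$ lies on a Euclidean circle of radius $1/(2\kappa)$, and $[y,x]$ is a chord of this circle of Euclidean length $\tanh(\rho/2)$.
\end{proof}

\begin{lemma}[Scalar estimates]\label{lem:scalar}
Write $u=\rho/2$ and $t=\tanh u$.
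\begin{description}
\item[(i)] $A$ and $B$ are increasing, and $0<B<\min\{A,1\}$. For $\rho\ge4.5$, the function $k(\rho,\cdot)$ is decreasing on $[t,1]$.
\item[(ii)] $N$ is strictly increasing, and $4.5<r_c<4.6$.
\item[(iii)] Let $Q(\rho):=(At-1)/((A-B)t^3)$. For $0<\kappa\le1/t$, the number $k(\rho,\kappa t)-\kappa$ has the sign of $Q(\rho)-\kappa^2$. The number $Q(\rho)-1$ has the sign of $\rho-r_c$. For $\rho\ge3$ we have $Q(\rho)=1/(1-\Phi(u))$. In particular, $Q(3)>0.79$ and $Q(4)>0.98$.
\item[(iv)] For $r>r_c$, the maximum in \eqref{eq:R} is attained at some $u_1\in(u_c,3]$. Moreover,
\begin{align*}
\max_{0<\rho\le r}Q(\rho)=Q(2u_1)=\coth^2R(r),\qquad \cosh^2R(r)>\max\{210,\ 4\cosh^2u_1\}.
\end{align*}
In particular, $R(r)>3$, and $2R(r)=D_*$ for $r\ge6$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have $A'=2(\rho^{-2}-\sinh^{-2}\rho)>0$ and $B'=2(\rho\coth\rho-1)/\sinh^2\rho>0$. The limits of $B$ at $0$ and $\infty$ are $0$ and $1$. Also,
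\begin{align*}
(A-B)\,\rho\sinh^2\rho=\rho\sinh\rho\cosh\rho+\rho^2-2\sinh^2\rho=\sum_{j\ge3}\frac{(j-2)(2\rho)^{2j}}{2\,(2j)!}>0.
\end{align*}
If $\rho\ge4.5$ and $s\ge t$, then $A>14/9$ and $s^2>0.95$. Hence $\partial_sk=A(1-3s^2)+3Bs^2<(14-15s^2)/9<0$.

(ii) We have $N+2=u(\tanh u-u\sech^2u)$. The second factor vanishes at $0$ and has derivative $2u\sech^2u\tanh u>0$. Finally, $N(2.25)=-0.019\ldots$ and $N(2.3)=0.045\ldots$.

(iii) The first claim follows from $k(\rho,\kappa t)-\kappa=\kappa(A-B)t^3(Q-\kappa^2)$. Using $\coth\rho=(1+t^2)/(2t)$ and $1/\sinh\rho=(1-t^2)/(2t)$, we get
\begin{align*}
At-1=\frac{t}{2u}\cdot2(ut-1),\qquad (A-B)t^3=\frac{t}{2u}\Big(2(ut-1)-(1-t^2)N(u)\Big).
\end{align*}
The second quantity is positive by (i). So $Q-1$ has the sign of $N(u)$, and $1/Q=1-\Phi(u)$ whenever $u\ge3/2$, since then $ut>1$. Evaluation gives $Q(3)=0.7905\ldots$ and $Q(4)=0.9866\ldots$.

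(iv) For $u>u_c$,
\begin{align*}
0<\Phi(u)<\overline\Phi(u):=\frac{u-2}{2(u-1)\cosh^2u}\le\frac{2(u-2)}{u-1}e^{-2u}\le2(2-\sqrt3)e^{-3-\sqrt3}<\frac1{210},
\end{align*}
where we maximized at $u=(3+\sqrt3)/2$. The logarithmic derivative of $\overline\Phi$ is $\frac1{(u-1)(u-2)}-2\tanh u$, which is negative for $u\ge3$. Since $\overline\Phi(3)<0.0025<\Phi(2.6)=0.0029\ldots$, the maximum in \eqref{eq:R} is attained in $(u_c,3]$. On that interval $\overline\Phi(u)\le1/(4\cosh^2u)$. The formula for $\max Q$ follows from (iii), and $R(r)>3$ because $\cosh^23<210$.
\end{proof}

\begin{lemma}[Triangle estimates]\label{lem:tri}
Suppose that $\M$ has curvature at most $-1$. Let $x,m,z\in\M$, and put $a=d(x,m)>0$ and $b=d(m,z)$.
\begin{description}
\item[(i)] If $b>0$ and $\angle_m(x,z)\ge\pi/2$, then $d(x,z)\ge a+b-\ln2$ and $\angle_x(m,z)\le\arcsin(1/\cosh a)$.
\item[(ii)] If $b<a$, then $\angle_x(m,z)\le\arcsin(\sinh b/\sinh a)$.
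\end{description}
\end{lemma}

\begin{proof}
By (F2) we may work in $\HH^2$. In both cases the angle at $x$ is acute, and (ii) follows from the law of sines. For (i), let $c=d(x,z)$. The law of cosines gives $\cosh c\ge\cosh a\cosh b$. Hence
\begin{align*}
e^c+1\ge2\cosh c\ge\cosh(a+b)+\cosh(a-b)\ge\tfrac12e^{a+b}+1.
\end{align*}
It also gives $\sinh c\ge\cosh a\sinh b$, so the law of sines yields the angle bound.
\end{proof}

\section{Proof for Section \ref{sec:intro}}\label{app:intro}

\begin{proof}[Proof of Corollary \ref{cor:intro}]
Each lift is convex and contains the origin, so $\Theta$ is geodesically convex and $\infty$-liftable. Part (i) is then Theorem \ref{thm:var}. A closed convex subset of $\HH^n$ is a body in the totally geodesic subspace that it spans. So (ii) follows from Theorem \ref{thm:hyp}(i) and (ii).

For (iii), write $\SPD=X\times\R$, where $X=\mathrm{SL}_n(\R)/\mathrm{SO}(n)$ is irreducible and the second coordinate is a multiple of $\ln\det$. At the identity, $\Exp(V)=e^V$ and $\mathcal R(W,V)V=-\frac14[[W,V],V]$. Hence $\|V\|_{\mathcal R}=\frac12(\lambda_{\max}(V)-\lambda_{\min}(V))$. By affine invariance, the $X$-components of $\Sigma$ and $\Sigma'$ are at $d_{\mathcal R}$-distance $\frac12\ln\cond(\Sigma^{-1}\Sigma')$. Theorem \ref{thm:sym} with $r=\infty$ now gives the dichotomy. For $n=2$ we may rescale so that $X=\HH^2$. The product of a ball of radius $D_*/2$ with a compact interval is then $\infty$-liftable and attains the bound.
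\end{proof}

\section{Proof for Section \ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Corollary \ref{cor:app}]
(i) A strongly convex subset of a Euclidean space is a point or has nonempty interior. So the given set is a point or a proper $\infty$-liftable body, and Theorems \ref{thm:var} and \ref{thm:hyp} apply.

(ii) The function $f$ is continuous and geodesically convex. Its nonempty sublevel sets are $r$-liftable, where $r$ is the radius on which the pullbacks are convex. For large $c$, the set $\{f\le c\}$ contains any prescribed ball. If the curvature is at most $-1$, Theorem \ref{thm:var} shows that this set is $\M$. A convex function on $\R$ that is bounded above is constant, so $f$ is constant along every geodesic. On $\SPD$, Corollary \ref{cor:intro}(iii) shows that $\{f\le c\}$ is defined by the determinant for all large $c$. So $f$ is bounded above on each level set of the determinant. These level sets are complete and totally geodesic, so $f$ is constant on each.
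\end{proof}

\section{Analysis of Liftable Sets}\label{app:main}

\subsection{Hyperbolic Space}

We start with a criterion for a point to be interior.

\begin{lemma}[Arc criterion]\label{lem:arc}
Let $\Theta\subseteq\HH^n$ be an $r$-liftable body, and let $\Pi$ be a totally geodesic plane that meets $\Theta^\circ$. Let $\Gamma\subseteq\Theta\cap\Pi$ be a smooth regular arc, let $y\in\Gamma$ be a point other than an endpoint, and let $x\in\Theta\cap\Pi$ satisfy $0<\rho=d(x,y)<r$. With the notation of Lemma \ref{lem:curve}, each of the following implies $y\in\Theta^\circ$.
\begin{description}
\item[(i)] $s>0$ and $\kappa<k(\rho,s)$.
\item[(ii)] $\Gamma$ has constant curvature $\kappa>0$, $x\in\Gamma$, and $\kappa^2<Q(\rho)$.
\end{description}
\end{lemma}

\begin{proof}
Condition (ii) implies (i), by Lemmas \ref{lem:curve}(ii) and \ref{lem:scalar}(iii). Assume (i). Near $\Log_xy$, write $\Log_x\Gamma$ as a polar graph with radius $1/g(\phi)$, where $\phi=0$ corresponds to $y$. By Lemma \ref{lem:curve}(i) its curvature there is negative, that is, $g''(0)+g(0)<0$. So for small $\varepsilon>0$,
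\begin{align*}
g(\varepsilon)+g(-\varepsilon)<2g(0)\cos\varepsilon.
\end{align*}
This says that $\Log_xy$ is interior to the triangle whose vertices are the origin and the points of the graph at $\phi=\pm\varepsilon$. The three vertices lie in $T_x^*$, hence so does the triangle. Thus $\Theta$ contains a neighborhood of $y$ in $\Pi$. A segment from a point of $\Theta^\circ\cap\Pi$ to $y$ can therefore be extended past $y$ within $\Theta$, and (F1) gives $y\in\Theta^\circ$.
\end{proof}

We next describe the sweeping family. Let $d(p,q)=2a>0$, let $o$ be the midpoint of $[p,q]$, and fix a totally geodesic half-plane bounded by the line through $p$ and $q$. For $h\in[0,a]$, let $m_h$ be the point of this half-plane on the perpendicular bisector of $[p,q]$ with $d(o,m_h)=h$. Let $\Gamma_h$ be the arc of constant curvature from $p$ through $m_h$ to $q$. In the Poincar\'e disc centered at $o$, these arcs move continuously from the diameter $\Gamma_0=[p,q]$ to the semicircle $\Gamma_a$. As $h$ and the half-plane vary, they fill the closed ball with diameter $[p,q]$.

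Put $\ell=d(p,m_h)$ and $c=\cosh\ell=\cosh a\cosh h$. The sine of the angle between $\Gamma_h$ and $[p,m_h]$ at $m_h$ is $\cos\angle_{m_h}(o,p)=\tanh h/\tanh\ell$. By Lemma \ref{lem:curve}(ii), the curvature $\kappa_h$ of $\Gamma_h$ therefore satisfies
\begin{align}\label{eq:kappa}
\kappa_h^2=\frac{c^2-\cosh^2a}{(c-1)^2}.
\end{align}
The derivative of the right side in $c$ is $2(\cosh^2a-c)/(c-1)^3$. So $\kappa_h$ increases strictly from $0$ to $\coth a$.

For $h>0$, the Euclidean center of $\Gamma_h$ in the disc lies on the closed ray from $o$ opposite to $m_h$. Hence $d(o,y)\ge h$ for all $y\in\Gamma_h$. The identity $\cosh d(y,p)+\cosh d(y,q)=2\cosh a\cosh d(o,y)$ then gives
\begin{align}\label{eq:far}
\max\{d(y,p),d(y,q)\}\ge\ell\qquad\text{for all }y\in\Gamma_h.
\end{align}

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $r>r_c$, let $u_1$ be as in Lemma \ref{lem:scalar}(iv), and let $\Theta\subseteq\HH^n$ be an $r$-liftable body. Suppose that $p,q\in\Theta^\circ$ and
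\begin{align}\label{eq:long}
\cosh^2a>\max\{210,\ 4\cosh^2u_1\}.
\end{align}
Then $\Gamma_h\subseteq\Theta^\circ$ for every $h\in[0,a]$ with $\kappa_h<\coth R(r)$.
\end{lemma}

\begin{proof}
These values of $h$ form an interval containing $0$, and $\Gamma_0\subseteq\Theta^\circ$. The condition $\Gamma_h\subseteq\Theta^\circ$ is open in $h$, while $\Gamma_h\subseteq\Theta$ is closed. It therefore suffices to show that the second condition implies the first for $h>0$ in the interval.

Assume $\Gamma_h\subseteq\Theta$, and let $y\in\Gamma_h\setminus\{p,q\}$. By \eqref{eq:far}, every $\rho\in(0,\ell]$ is the distance from $y$ to some $x\in\Gamma_h$. By Lemma \ref{lem:arc}(ii), we need only find $\rho\le\ell$ with $\rho<r$ and $\kappa_h^2<Q(\rho)$. Note that $\ell\ge a>3$ and $r_c<2u_1\le r$. We choose $\rho$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Range of $\ell$ & Choice of $\rho$ & Inequality\\
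\midrule
$3<\ell\le4$ & $3$ & $\kappa_h^2<0.78<Q(3)$\\
$4<\ell\le r_c$ & $4$ & $\kappa_h^2<0.96<Q(4)$\\
$r_c<\ell\le2u_1$ & $r_c$ & $\kappa_h^2<1=Q(r_c)$\\
$\ell>2u_1$ & slightly below $2u_1$ & $\kappa_h^2<\coth^2R(r)=Q(2u_1)$\\
\bottomrule
\end{tabular}
\end{center}
For the first two rows, \eqref{eq:kappa} and \eqref{eq:long} give $\kappa_h^2<(c^2-210)/(c-1)^2$, which is increasing for $1<c<210$. In the first row $c\le\cosh4<27.4$, and in the second $c<\cosh4.6<50$. In the third row, $2c-1<4\cosh^2u_1<\cosh^2a$, so $\kappa_h<1$ by \eqref{eq:kappa}. The last row uses the hypothesis on $\kappa_h$ and the continuity of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
We first prove (i). Since liftability passes to smaller radii, we may assume $r\ge r_c$. Let $\Theta$ be one of the balls in the statement, of positive radius, and let $\kappa>1$ be the curvature of its great circles. By Lemma \ref{lem:scalar}(iii) and (iv),
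\begin{align}\label{eq:chords}
\kappa^2\ge Q(\rho)\qquad\text{for all }\rho\le r.
\end{align}
Fix $x\in\Theta^\circ$. The set $\Log_x\Theta$ is invariant under the orthogonal maps fixing an axis through the origin. A solid of revolution is convex if its planar section through the axis is convex, so we may take $n=2$.

Let $y\in\partial\Theta$ with $\rho=d(x,y)<r$. Let $\bar\rho\ge\rho$ be the length of the chord from $y$ through $x$, so that $s=\kappa\tanh(\bar\rho/2)$. If $\bar\rho\le r$, then Lemma \ref{lem:scalar}(i), (iii) and \eqref{eq:chords} give $k(\rho,s)\le k(\bar\rho,s)\le\kappa$. If $\bar\rho>r$, then $\tanh(r/2)\le\kappa\tanh(r/2)\le s\le1$, and the same facts give
\begin{align*}
k(\rho,s)\le k(r,s)\le k(r,\kappa\tanh(r/2))\le\kappa.
\end{align*}
By Lemma \ref{lem:curve}(i), the boundary of $\Log_x\Theta$ has nonnegative curvature inside the open disc of radius $r$. For $r'<r$, the intersection of $\Log_x\Theta$ with the closed disc of radius $r'$ is therefore locally convex. It is also closed and star-shaped, so it is convex by (F3). This proves \eqref{eq:triples} for all $x\in\Theta^\circ$, which suffices. A horoball is the closure of an increasing union of balls, so it satisfies \eqref{eq:triples} when $r\le r_c$.

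Next we prove (ii). Write $R=R(r)$, and suppose $\diam\Theta>2R$. Choose $p,q\in\Theta^\circ$ with $a>R$. Then \eqref{eq:long} holds by Lemma \ref{lem:scalar}(iv), and $\kappa_h\le\coth a<\coth R$ for all $h$. By Lemma \ref{lem:sweep}, $\Theta$ contains the ball of radius $a$ about $o$.

Since $\Theta$ is proper, there is a point $y\in\partial\Theta$ nearest to $o$. Put $a'=d(o,y)\ge a$. A circle of radius $a'$ about $o$ through $y$ lies in $\Theta$. Its curvature satisfies $\coth^2a'<Q(2u_1)$, and it has chords from $y$ of all lengths up to $2a'>6\ge2u_1$. Lemma \ref{lem:arc}(ii), with $\rho$ slightly below $2u_1$, gives $y\in\Theta^\circ$. This contradiction proves the bound.

Suppose now that $\diam\Theta=2R$. Take $p,q\in\Theta$ with $d(p,q)=2R$, and take $p_j,q_j\in\Theta^\circ$ converging to them. For fixed $h<R$, an arc $\Gamma_h$ for the pair $p,q$ has curvature less than $\coth R$. It is a limit of arcs of height $h$ for the pairs $p_j,q_j$. For large $j$ these arcs satisfy the hypotheses of Lemma \ref{lem:sweep}, because the required inequalities are strict in the limit. So $\Gamma_h\subseteq\Theta$. Hence $\Theta$ contains the closed ball with diameter $[p,q]$. Any further point would increase the diameter, so $\Theta$ equals this ball.

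Finally we prove (iii). Suppose $\partial\Theta$ contains a segment $\Gamma$ with midpoint $y$. Choose $x\in\Theta^\circ$ with $d(x,y)<r$, off the line containing $\Gamma$. In the plane spanned by $x$ and $\Gamma$ we have $s>0$ and $\kappa=0<k(\rho,s)$. Lemma \ref{lem:arc}(i) gives $y\in\Theta^\circ$, a contradiction.
\end{proof}

\subsection{Variable Curvature}

For $x\in\Theta$, let $\delta(x):=d(x,\partial\Theta)$ be the \emph{depth} of $x$. By (F1), if $x\in\Theta^\circ$, then $\Exp_x$ maps the closed ball of radius $\delta(x)$ in $T_x\Theta^\circ$ into $\Theta$. The next lemma replaces the arc criterion.

\begin{lemma}[Cone criterion]\label{lem:cone}
Let $\Theta$ be $r$-liftable with $\dim\Theta^\circ\ge2$, and let $x\in\Theta^\circ$. Let $z,w\in\Theta\setminus\{x\}$ with $\theta:=\angle_x(z,w)\le\pi/2$. Suppose that $0<\rho\le\min\{r,d(x,z)\}$ and $0<\delta\le\min\{r,\delta(x)\}$ satisfy
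\begin{align*}
\frac1\rho+\frac{\sin\theta}{\delta}<\frac1{d(x,w)}.
\end{align*}
Then $w\in\Theta^\circ$.
\end{lemma}

\begin{proof}
Let $e_z,e_w\in T_x\Theta^\circ$ be the unit directions from $x$ to $z$ and $w$. Write $e_w=\cos\theta\,e_z+\sin\theta\,e$ with a unit vector $e\in T_x\Theta^\circ$. Both $\rho e_z$ and $\delta e$ belong to $T_x^*$. Put $\mu=\cos\theta/\rho+\sin\theta/\delta$. Then $e_w/\mu$ is a convex combination of these two vectors, so $\Exp_x(e_w/\mu)\in\Theta$. Since $d(x,w)<1/\mu$, (F1) gives $w\in\Theta^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
If $\dim\Theta^\circ\le1$, then $\Theta$ lies in a geodesic. If $\partial\Theta=\emptyset$, then $\Theta$ is a complete totally geodesic submanifold. Assume that neither holds.

\textit{Step 1: every point has depth less than $9$.} Suppose some point has depth at least $9$. Moving it toward a nearest boundary point $y$, we obtain $o\in\Theta^\circ$ with $\delta(o)=d(o,y)=9$. Let $m\in[o,y]$ satisfy $d(o,m)=2$, so that $\delta(m)=d(m,y)=7$. Let $x$ be the endpoint of a segment of length $5$ from $m$ that is tangent to $\Theta^\circ$ and perpendicular to $[o,y]$. Then $x\in\Theta^\circ$, $\delta(x)\ge2$ and $d(x,y)\le12$.

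Extend $[x,o]$ past $o$ by length $9$, to a point $z\in\Theta$. By Lemma \ref{lem:tri}(i),
\begin{align*}
d(x,z)\ge(5+2-\ln2)+9>15,\qquad
\theta:=\angle_x(z,y)\le\angle_x(o,m)+\angle_x(m,y)\le2\arcsin\frac1{\cosh5}.
\end{align*}
Since $\cosh5>60$, we have $\theta<\pi/2$ and
\begin{align*}
\frac1{15}+\frac{\sin\theta}2<\frac1{15}+\frac1{60}=\frac1{12}\le\frac1{d(x,y)}.
\end{align*}
Lemma \ref{lem:cone} with $\rho=15$ and $\delta=2$ gives $y\in\Theta^\circ$, a contradiction.

\textit{Step 2: in a long set the depth can always be increased.} Suppose $\diam\Theta>48$. Let $x\in\Theta^\circ$ and put $\delta=\delta(x)\in(0,9)$. There is $z\in\Theta$ with $d(x,z)\ge24$. Let $m\in[x,z]$ satisfy $d(x,m)=13$. Consider any $w\in\Theta$ with $d(m,w)\le1.01\,\delta$. Then $0<d(x,w)\le22.09$. By Lemma \ref{lem:tri}(ii), the angle $\theta=\angle_x(z,w)$ is acute. Since $\sinh(1.01\,\delta)/\delta$ increases with $\delta$, the same lemma gives
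\begin{align*}
\frac{\sin\theta}\delta\le\frac{\sinh(1.01\,\delta)}{\delta\sinh13}\le\frac{\sinh9.09}{9\sinh13}\le\frac{e^{-3.91}}9<0.003<\frac1{22.09}-\frac1{24}.
\end{align*}
Lemma \ref{lem:cone} with $\rho=24$ shows that $w\in\Theta^\circ$. Hence $\delta(m)\ge1.01\,\delta(x)$. Repeating this construction produces points of arbitrarily large depth, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nocomp}]
For a ball $\Theta$ in a Hadamard surface, $x\in\Theta$ and $y\in\partial\Theta$, let $E(x,y)$ be the inward curvature at $\Log_xy$ of the boundary of the smooth planar domain $\Log_x\Theta$. The ball is $\infty$-liftable exactly when $E\ge0$ everywhere. The number $E(x,y)$ depends only on the metric near $[x,y]$ and on $\partial\Theta$ near $y$.

Start with the ball of radius $R=D_*/2$ about a point $o\in\HH^2$. Here $E\ge0$ by Theorem \ref{thm:hyp}(i). If $o\in[x,y]$, then $s=1$ and $k(\rho,1)=B(\rho)<1<\coth R$, so $E(x,y)>0$. By compactness, there is $\eta\in(0,R)$ such that $E(x,y)>0$ whenever $d(o,[x,y])\le\eta$.

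Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,\eta)$. For $\varepsilon>0$, consider the metric $d\rho^2+F(\rho)^2d\phi^2$ in polar coordinates about $o$, where
\begin{align*}
F''=(1+\varepsilon\chi)F,\qquad F(0)=0,\qquad F'(0)=1.
\end{align*}
It is smooth and complete, with curvature $-1-\varepsilon\chi$. Sturm comparison gives $F'(\eta)/F(\eta)>\coth\eta$. So for $\rho\ge\eta$ we have $F(\rho)=\lambda\sinh(\rho-b)$, where $\lambda>0$, $0<b<\eta$, and $b\to0$ as $\varepsilon\to0$.

Take the ball of radius $R+b$ about $o$ in this metric. By continuity in $\varepsilon$ and compactness, for small $\varepsilon$ we still have $E(x,y)>0$ whenever $d(o,[x,y])\le\eta$. If instead $d(o,[x,y])>\eta$, then $(\rho,\phi)\mapsto(\rho-b,\lambda\phi)$ defines a local isometry from a neighborhood of $[x,y]$ into $\HH^2$. It takes the boundary circle to the circle of radius $R$. So $E(x,y)$ equals a value of $E$ for the original ball, and is nonnegative. The new ball is therefore $\infty$-liftable, and its diameter is $D_*+2b$.
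\end{proof}

\subsection{Symmetric Spaces}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Suppose that (ii) fails for $x,y\in\Theta$. The inequalities involved are strict, so we may assume $x\in\Theta^\circ$. Let $K:=\Log_x\Theta$, a closed set that is star-shaped about the origin. We apply (F4) at $x_1$ and regard $\mathfrak p=T_{x_1}X$ as a subspace of $T_x$. For $v\in T_x$, let $v_1$ be its component in $\mathfrak p$. Our aim is to show that $\mathfrak p\subseteq K$.

\textit{Step 1: one line.} Let $v\in K$ with $\|v\|<r$. Let $\mathfrak a\ni v_1$ be maximal abelian, and let $\alpha$ be a root with $|\alpha(v_1)|>D_*$. We claim that $\R e_\alpha\subseteq K$.

For this step we rescale the metric of $\M$, and $r$ with it, so that $\|\alpha\|=1$. Write $v=v'+v''$ with $v'\in\R e_\alpha$ and $v''\in\ker\alpha\oplus T_{x_2}Y$. Then $\|v'\|>D_*>6$. By (F4), $\M$ contains a totally geodesic product $H\times\ker\alpha\times Y$ through $x$, where $H\cong\HH^2$ is tangent to $e_\alpha$. Let $J\subseteq\ker\alpha\times Y$ be the compact geodesic segment with initial vector $v''$, which is a point if $v''=0$. Let $P$ be the projection of $\Theta\cap(H\times J)$ to $H$.

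The set $P$ is geodesically convex, and it is closed because $J$ is compact. It has nonempty interior because $x\in\Theta^\circ$. Its diameter is at least $\|v'\|>D_*$.

We check that $P$ is $6$-liftable. Let $p\in P$, and choose $\xi\in J$ with $(p,\xi)\in\Theta$. The cylinder
\begin{align*}
C:=\{e\in T_pH:\|e\|\le6\}\times\Log_\xi J
\end{align*}
is convex, and its vectors have squared norm at most $36+\|v''\|^2<\|v\|^2<r^2$. So the lift of $P$ at $p$ with radius $6$ is exactly the projection of $C\cap T^*_{(p,\xi)}$ to $T_pH$. This projection is convex.

Theorem \ref{thm:hyp}(ii) and $2R(6)=D_*$ now give $P=H$. Thus for every $e\in\R e_\alpha$ and every integer $j\ge1$, there is $t_j\in[0,1]$ with $je+t_jv''\in K$. Since $K$ is star-shaped, $e+t_jv''/j\in K$. Letting $j\to\infty$ gives $e\in K$.

\textit{Step 2: one flat.} Suppose in addition that $\|v\|<r/4$. We claim that $\mathfrak a\subseteq K$.

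Let $\beta$ be a root with $\R e_\beta\subseteq K$, and let $\beta'$ be a root not orthogonal to $\beta$. By (F4),
\begin{align*}
|\beta'(e_\beta)|=\frac{|\langle\beta,\beta'\rangle|}{\|\beta\|}\ge\frac{\|\beta\|}2\ge\frac{\|\alpha\|}4.
\end{align*}
So the vector $\tilde v=4\|v\|e_\beta\in K$ satisfies $\|\tilde v\|<r$ and $|\beta'(\tilde v)|\ge\|\alpha\|\|v\|>D_*$. Step 1 gives $\R e_{\beta'}\subseteq K$. Starting from $\alpha$ and following chains of roots, we get $\R e_\beta\subseteq K$ for every root $\beta$. These lines span $\mathfrak a$, and $K\cap\mathfrak a$ is convex because $\Exp_x\mathfrak a$ is a flat. The claim follows.

\textit{Step 3: all flats.} Take $v=\Log_xy$ and a maximal abelian subspace $\mathfrak a\ni v_1$. Then $\|v\|<r/4$ and $\max_\alpha|\alpha(v_1)|>D_*$. The set $S:=\{g\in G_{x_1}:g\mathfrak a\subseteq K\}$ is closed, and it contains the identity by Step 2.

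It is also open. Indeed, if $g\in S$, then $2gv_1\in K$, so $\Exp_x(gv_1)\in\Theta^\circ$ by (F1). Hence $g'v_1\in K$ for all $g'$ near $g$. Isometries preserve $\|\cdot\|$ and $\|\cdot\|_{\mathcal R}$, so Step 2 applies to the vector $g'v_1$ and the subspace $g'\mathfrak a$. This gives $g'\in S$. Since $G_{x_1}$ is connected, $S=G_{x_1}$. By (F4) we obtain $\mathfrak p\subseteq K$, that is, $X\times\{x_2\}\subseteq\Theta$.

\textit{Step 4: splitting.} Let $z=(z_1,z_2)\in\Theta$ and $e\in T_{z_1}X$. By Step 3, $(je,\Log_{z_2}x_2)\in\Log_z\Theta$ for all $j\ge1$. Dividing by $j$ and letting $j\to\infty$, we get $(e,0)\in\Log_z\Theta$. So $X\times\{z_2\}\subseteq\Theta$ for every $z\in\Theta$, which is (i).
\end{proof}

\end{document}
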